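# Equivalence Testing: Tight Exponents for Non-Adaptive Subcube Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivalence testing asks whether two unknown distributions are equal or $\varepsilon$-far in total variation distance. Chakraborty, Chakraborty, Kumar and Meel gave an efficient conditional-sampling tester with one round of adaptivity. Kamath later showed that this round is unnecessary if the tester may condition on arbitrary sets.

We show that under subcube conditioning this one round is worth an exponential factor, and we determine the exponent. On $\{0,1\}^n$, for fixed $\varepsilon\le 1/4$ and up to $\mathrm{poly}(n)$ factors, non-adaptive equivalence testing has query complexity $\lambda^n$, where
$$\lambda=\frac{3-2^{1/3}}{2-2^{-2/3}}=1.2700\ldots$$
With one round, $\tilde O(n)$ queries are known to suffice. We also find the base for every fixed alphabet, when queries fix the values of coordinates. For non-adaptive estimation of the distance on $\{0,1\}^n$ to a small fixed accuracy, we show that the base is $4/3$.

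Finally, we consider any family of conditioning sets on $\{0,1\}^n$ that is closed under restrictions. For fixed $\varepsilon\le1/4$ and up to $\mathrm{poly}(n)$ factors, its non-adaptive testing complexity lies between $V^{-1}$ and $V^{-4/3}$, where $V$ is the value of an explicit zero-sum game.

## 1 Introduction

A conditional sampling oracle receives a set and returns a sample from the unknown distribution conditioned on that set [CFGM13, CRS15]. On a domain of size $N$, it reduces the cost of equivalence testing from order $N^{2/3}$ to about $\log\log N$. The testers that achieve this are sequential. Seeking testers that run in parallel, Chakraborty, Chakraborty, Kumar and Meel [CCKM24] obtained $\tilde O(\log N)$ queries with one round of adaptivity. Kamath [Kam26] recently matched this bound with no adaptivity.

Both testers condition on random subsets of the domain. A database or a sampler over strings typically supports much simpler conditions, such as fixing some attributes. This is the *subcube* model [BC18]. In it, one round of adaptivity still suffices: the $\tilde O(n/\varepsilon^2)$-query tester of Adar, Fischer and Levi [AFL24] on $\{0,1\}^n$ draws samples and then conditions on their prefixes. We ask what it costs to remove that round, and which kinds of conditioning make it cheap to remove.

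The table summarizes the answers on $\{0,1\}^n$. The accuracy is a sufficiently small constant, and $\mathrm{poly}(n)$ factors are omitted in the middle column.

| Task and conditioning sets | Non-adaptive (this paper) | With adaptivity (known) |
|---|---|---|
| Equivalence, subcubes | $(1.2700\ldots)^n$ | $\tilde O(n)$, one round |
| Equivalence, prefixes or intervals | $2^{2n/5}$ | $\tilde O(n)$, one round |
| Equivalence, CNFs of width $w\ge2$ | between $2^{\Omega(n/w)}$ and $2^{O(n\log w/w)}$ | $\tilde O(n)$, one round |
| Distance estimation, subcubes | $(4/3)^n$ | $\mathrm{poly}(n)$ |

The first row is our main result (Theorem 4.1), and the last row is Theorem 6.1. Both include new algorithms: ordinary sampling costs about $(1.587\ldots)^n$ for the first task and about $2^n$ for the second.

Theorem 5.1 treats all families closed under restrictions. Such a family admits a $\mathrm{poly}(n)$-query non-adaptive tester if and only if it supports a weak form of hashing at every density. In this sense the random sets of geometrically decreasing density in [CCKM24, Kam26], or a substitute for them, are unavoidable for non-adaptive testers.

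## 2 Notations and Preliminaries

The domain $X$ has $N$ elements. For $f:X\to\mathbb R_{\ge0}$ and $S\subseteq X$, let $f(S)=\sum_{x\in S}f(x)$. Let $f|_S$ equal $f$ on $S$ and $0$ elsewhere. We set $0/0=0$, and we often use $d_{TV}(P,Q)=1-\sum_x\min(P(x),Q(x))$.

**Definition 2.1 (Query model).** A *conditioning family* is a collection $\mathcal F$ of subsets of $X$ with $X\in\mathcal F$. A query names $D\in\{P,Q\}$ and a nonempty $S\in\mathcal F$. It returns an independent sample from $D$ conditioned on $S$, or a uniform element of $S$ if $D(S)=0$. A *subcube* of $[k]^n$ is a product set each of whose factors is $[k]$ or a singleton.

**Definition 2.2 (Testers).** An *$\varepsilon$-tester* accepts if $P=Q$ and rejects if $d_{TV}(P,Q)\ge\varepsilon$, each with probability at least $2/3$. An algorithm is *non-adaptive* if its queries depend only on its parameters and its coins.

**Definition 2.3 (Two games).** A pair $(f,g)$ of nonnegative functions is *admissible* if $\operatorname{supp}f\subseteq\operatorname{supp}g$. Define
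$$V(\mathcal F)=\max_\mu\ \inf_{f,g}\ \mathbb E_{S\sim\mu}\frac{\|f|_S\|_3}{g(S)},\qquad W(\mathcal F)=\max_\mu\ \inf_{f,g}\ \mathbb E_{S\sim\mu}\left[\Big(\frac{\|f|_S\|_2}{g(S)}\Big)^{4/3}\right].$$
Here $\mu$ ranges over distributions on $\mathcal F$, and $(f,g)$ ranges over admissible pairs of distributions on $X$. The maxima exist by upper semicontinuity.

Informally, $f$ is the mass on which $P$ and $Q$ disagree, and $g$ is the mass that competes with it for samples. We have
$$N^{-2/3}\le V,W\le1,\qquad W\ge V^{4/3}.\tag{1}$$
The first bounds follow by playing $S=X$ and by playing $f=g$. The last follows from $\|\cdot\|_2\ge\|\cdot\|_3$ and Jensen's inequality.

Let $A$ be any random nonempty set. Taking $f=g$ uniform on $A$ and averaging gives
$$V(\mathcal F)\le\max_{S\in\mathcal F}\ \mathbb E_A\big[\,|S\cap A|^{-2/3}\,\big].\tag{2}$$
Here and below, a negative power of $|S\cap A|$ is read as $0$ when the intersection is empty.

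## 3 Related Work

With ordinary samples and constant accuracy, equivalence testing costs $\Theta(N^{2/3})$ [Val11, CDVV14], and distance estimation costs $\Theta(N/\log N)$ [VV11]. With arbitrary conditioning sets, adaptive equivalence testing costs $\tilde\Theta(\log\log N)$ [FJO+15, CCK24]. The non-adaptive cost is $\Omega(\log N)$ [ACK18]. Kamath and Tzamos [KT19] proved $\tilde O(\log^{12}N)$, and Kamath [Kam26] settled it at $\tilde\Theta(\varepsilon^{-2}\log N)$.

In the subcube model, adaptive $\mathrm{poly}(n)$-query algorithms are known for equivalence [BC18, AFL24] and for distance estimation [KMP25]. For the non-adaptive versions of these problems, we know of no earlier superpolynomial lower bound, and of no algorithm that improves the exponent of ordinary sampling.

If $P$ is known, the tester of [AFL24] becomes non-adaptive, since its first-round samples can be generated from its own coins. Theorem 4.1 therefore separates non-adaptive identity testing from non-adaptive equivalence testing exponentially. With arbitrary conditioning sets, the two have essentially the same complexity [Kam26].

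**Comparison with earlier techniques.** We borrow several ideas.

- Hiding an instance on a random support comes from [ACK18]. Kamath [Kam26] charges each query a function of its intersection with that support.
- Masking light elements by heavy ones is standard in sampling lower bounds [Val11, CDVV14, DK16], as is moment matching [VV11].
- Our tester uses the coordinate-wise hybrid argument of [BC18] and Levin's work investment strategy [Lev85].
- The CNF bounds are close in spirit to the work of Calabro, Impagliazzo, Kabanets and Paturi [CIKP08] on isolation by narrow CNFs.

The new ingredients are the two games, the inequality that solves them for subcubes, and the importance weights of Section 6.

## 4 A Non-Adaptive Subcube Tester with the Optimal Exponent

For $k\ge2$, put
$$a=\lfloor k^{3/5}\rfloor,\qquad\Delta=a^{-2/3}-(a+1)^{-2/3},\qquad\lambda_k=\frac{1+k\Delta}{a^{-2/3}+a\Delta}.$$
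Then $\lambda_2=\lambda$, and the proof below shows that $\lambda_k\sim k^{2/5}$ as $k\to\infty$.

**Theorem 4.1.** Consider subcube queries to distributions on $[k]^n$.

1. For every $\varepsilon\in(0,1]$, there is a non-adaptive $\varepsilon$-tester that makes $\lambda_k^n\cdot\mathrm{poly}(n,k,1/\varepsilon)$ queries.
2. For $\varepsilon\le1/4$, every non-adaptive $\varepsilon$-tester makes $\Omega\big(\lambda_k^n/(n\log k)^{4/3}\big)$ queries.

### 4.1 High-Level Overview

Take $k=2$, and suppose that an adversary hides a hard sampling instance inside a subcube $A$. A query $C$ that misses $A$ is useless. If it meets $A$, about $|C\cap A|^{2/3}$ samples from it are needed, so one sample is worth $|C\cap A|^{-2/3}$.

When the fixed bits are random, the expectation of this quantity factors over coordinates. A coordinate contributes $2^{-2/3}$ if it is free in both subcubes, $1/2$ if it is fixed in both, and $1$ otherwise. This $2\times2$ game has value $1/\lambda$.

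Two things must be proved. First, the tester cannot gain by comparing samples from overlapping queries. We bound all its information by the $\ell_3$ norm of one vector, to which the queries contribute additively, and apply the triangle inequality. Second, the adversary cannot gain by using arbitrary correlated distributions. We give a tester whose cost is governed by $W$, and show that $W$ is supermultiplicative. This reduces the question to one coordinate.

### 4.2 Algorithm Description

The tester uses the following subroutine, which is constructed in Appendix A.

**Lemma 4.2.** Let $p,p'$ be distributions on $Y\times[k]$, where $k|Y|\le N$, and let $\eta,\tau\in(0,1]$. There is a procedure $\mathsf{LocalTest}(\eta,\tau)$ that uses $\mathrm{poly}(k,\log N,1/\eta)/\tau$ ordinary samples and satisfies each of the following with probability at least $0.9$.

- It accepts if $p=p'$.
- It rejects if some $B\subseteq Y$ has $\sum_{y\in B}p(y)^2\ge\tau^{3/2}$, and every $y\in B$ has positive marginals $p(y),p'(y)$ and $d_{TV}(p(\cdot\mid y),p'(\cdot\mid y))\ge\eta$.

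Let $\mathcal F$ be any conditioning family on $[k]^n$. For $0\le i<n$, define
$$\mathcal F_i=\{S\subseteq[k]^i:\ S\times[k]^{n-i}\in\mathcal F\}.$$
Suppose that $W(\mathcal F_i)\ge\omega\ge1/N$ for all $i$. Let $\mu_i$ be a strategy that guarantees payoff $\omega$ in the game defining $W(\mathcal F_i)$.

**Algorithm $\mathsf{GameTester}$.**

1. Set $\eta=\varepsilon/(2n)$ and $R=\lceil 6/(\omega\eta^{4/3})\rceil$.
2. For $0\le i<n$ and $1\le j\le R$, draw $S_{ij}\sim\mu_i$ independently.
3. For each nonempty $S_{ij}$, sample $P$ and $Q$ conditioned on $S_{ij}\times[k]^{n-i}$, and keep the first $i+1$ symbols of each sample. Run $\mathsf{LocalTest}(\eta,j/R)$ on these samples. Reduce its error to $1/(10nR)$ by repetition and majority vote.
4. Reject if any of these tests rejects. Otherwise accept.

**Query complexity.** All queries are determined by the coins. Their number is
$$\mathrm{poly}(n,k,1/\varepsilon)\cdot\log(nR)\sum_{j\le R}\frac Rj=\frac{\mathrm{poly}(n,k,1/\varepsilon)}{\omega}.$$

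**The strategy for subcubes.** We will take $\omega=\lambda_k^{-n}$. The strategy $\mu_i$ leaves each coordinate free independently with probability $\sigma=1/(1+k\Delta)$, and otherwise fixes it to a uniform symbol.

### 4.3 Technical Analysis

We state four lemmas, derive the theorem, and then prove the lemmas.

**Lemma 4.3.** $\mathsf{GameTester}$ is an $\varepsilon$-tester.

**Lemma 4.4.** For families $\mathcal F$ on $X$ and $\mathcal G$ on $Y$, the family $\{S\times T:S\in\mathcal F,\,T\in\mathcal G\}$ has $W$-value at least $W(\mathcal F)W(\mathcal G)$. More precisely, the product of two strategies guarantees the product of their payoffs.

**Lemma 4.5.** For the family consisting of $[k]$ and its singletons, the strategy with parameter $\sigma$ guarantees payoff $1/\lambda_k$ in the game defining $W$.

**Lemma 4.6.** For every conditioning family $\mathcal F$ on $N\ge2$ points and every $\varepsilon\le1/4$, a non-adaptive $\varepsilon$-tester makes $\Omega\big(1/(V(\mathcal F)\log^{4/3}N)\big)$ queries.

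**Proof of Theorem 4.1.** Lemmas 4.4 and 4.5 give $W(\mathcal F_i)\ge\lambda_k^{-i}\ge\lambda_k^{-n}$. Part 1 now follows from Lemma 4.3.

For part 2, let $\theta=(ka^{-2/3}-a)/(1+k\Delta)$. Since $a^{5/3}\le k<(a+1)^{5/3}$, we have $\theta\in[0,1)$. Let $A=A_1\times\dots\times A_n$ have independent factors. Each $A_i\subseteq[k]$ has size $a+1$ with probability $\theta$ and size $a$ otherwise, and is uniform given its size.

For a subcube $S$, the expectation in (2) is a product over coordinates. A free coordinate contributes $a^{-2/3}-\theta\Delta$, and a fixed coordinate contributes $(a+\theta)/k$. By the choice of $\theta$,
$$a^{-2/3}-\theta\Delta=\frac{a+\theta}{k}=\frac1{\lambda_k}.\tag{3}$$
Thus $V\le\lambda_k^{-n}$, and Lemma 4.6 applies. ∎

**Proof of Lemma 4.3.** If $P=Q$, a union bound shows that the algorithm accepts with probability at least $0.9$.

Suppose that $d_{TV}(P,Q)\ge\varepsilon$. For a prefix $y$, write $P(y)$ and $Q(y)$ for its probabilities. If both are positive, let $\delta(y)$ be the total variation distance between the two conditional laws of the next symbol. Otherwise let $\delta(y)=0$. Then
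$$\sum_{b\in[k]}\min(P(yb),Q(yb))\ge\min(P(y),Q(y))\,(1-\delta(y)).$$
Summing over prefixes and telescoping gives $\varepsilon\le\sum_{i<n}\sum_{y\in[k]^i}P(y)\delta(y)$. Hence, for some $i$, the set $B=\{y\in[k]^i:\delta(y)\ge\eta\}$ has $P(B)\ge\eta$.

Let $g$ be the marginal of $P$ on $[k]^i$, let $f=g|_B$, and put $\Phi(S)=(\|f|_S\|_2/g(S))^{4/3}\in[0,1]$. By homogeneity, $\mathbb E_{\mu_i}\Phi\ge\omega\eta^{4/3}$. Therefore
$$\sum_{j=1}^R\Pr[\Phi(S_{ij})\ge j/R]=\mathbb E\lfloor R\Phi\rfloor\ge5.$$
By independence, some $j$ has $\Phi(S_{ij})\ge j/R$, except with probability $e^{-5}$.

For this $j$, the set $S_{ij}$ meets $B$, so it has positive mass under both distributions. Conditioning on it does not change the law of the next symbol given $y$. Thus $B\cap S_{ij}$ satisfies the rejection condition of Lemma 4.2. The algorithm rejects with probability at least $0.9-e^{-5}>2/3$. ∎

**Proof of Lemma 4.4.** Let the strategies $\mu$ and $\nu$ guarantee payoffs $\omega_1$ and $\omega_2$. Let $(f,g)$ be admissible distributions on $X\times Y$, with marginals $\bar f,\bar g$ on $X$.

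Fix $S$, and define $f'(y)=\|f(\cdot,y)|_S\|_2$ and $g'(y)=g(S\times\{y\})$. This pair is admissible. It satisfies $\|f'|_T\|_2=\|f|_{S\times T}\|_2$ and $g'(T)=g(S\times T)$. By homogeneity and then the triangle inequality,
$$\mathbb E_{T\sim\nu}\Big(\frac{\|f|_{S\times T}\|_2}{g(S\times T)}\Big)^{4/3}\ge\omega_2\Big(\frac{\sum_yf'(y)}{\bar g(S)}\Big)^{4/3}\ge\omega_2\Big(\frac{\|\bar f|_S\|_2}{\bar g(S)}\Big)^{4/3}.$$
Averaging over $S\sim\mu$ gives at least $\omega_1\omega_2$. ∎

**Proof of Lemma 4.5.** Let $(f,g)$ be admissible distributions on $[k]$. Put $Z=\sum_bf_b^2$ and $s=\sum_b(f_b/g_b)^{4/3}$. Since $(1-\sigma)/k=\sigma\Delta$, the payoff is $\sigma(Z^{2/3}+\Delta s)$. With $\chi(z)=z^{-2/3}+\Delta z$, we must show that
$$Z^{2/3}+\Delta s\ge\chi(a).$$

We use a classical cubic inequality [Bol76, CLR87]. For $y\in\mathbb R_{\ge0}^k$ and every integer $c\ge1$,
$$\Big(\sum y_b\Big)^3+c(c+1)\sum y_b^3\ \ge\ (2c+1)\Big(\sum y_b\Big)\Big(\sum y_b^2\Big).\tag{4}$$
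Here is a proof. Minimize the difference of the two sides subject to $\sum y_b=1$, and take a minimizer of smallest support. If two entries vary with their sum fixed, the difference is an affine function of their product. If two positive entries were unequal, that product would be interior to its range. The function would then be constant, and we could shrink the support. So the minimizer is uniform on some number $j$ of entries. There the difference is $(1-c/j)(1-(c+1)/j)\ge0$, because $j$ is an integer.

Next, Hölder's inequality gives
$$\sum_bf_b^{2/3}=\sum_b\big((f_b/g_b)^{4/3}\big)^{1/3}g_b^{4/9}f_b^{2/9}\le s^{1/3}.$$
By Cauchy–Schwarz, $(\sum f_b^{2/3})(\sum f_b^{4/3})\ge1$. So (4) with $y_b=f_b^{2/3}$ yields $s+c(c+1)Z\ge2c+1$ for every integer $c\ge1$.

Choose an integer $c\ge1$ and $t\in[0,1]$ with $Z=(1-t)/c+t/(c+1)$. The last inequality becomes $s\ge c+t$. By concavity of $z^{2/3}$,
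$$Z^{2/3}+\Delta s\ge(1-t)\chi(c)+t\chi(c+1).$$
Finally, $\chi$ is convex and $\chi(a)=\chi(a+1)$. Its minimum over the positive integers is therefore $\chi(a)$. ∎

Both of our lower bounds use the following reduction.

**Lemma 4.7.** Fix admissible distributions $(f,g)$ and nonempty sets $S_1,\dots,S_q$. Put
$$L=\ln(200q),\qquad r=L\sum_{j=1}^q\frac{f|_{S_j}}{g(S_j)}.$$
For $u,v:X\to\mathbb R_{\ge0}$, let $P\propto g+fu$ and $Q\propto g+fv$. There is a randomized map, not depending on $u$ or $v$, with the following property. Given independent counts $(\mathrm{Poi}(r_xu_x),\mathrm{Poi}(r_xv_x))_{x\in X}$, its output is within total variation distance $0.01$ of the answers of both oracles on $S_1,\dots,S_q$.

**Proof.** If $g(S_j)=0$, then $P(S_j)=Q(S_j)=0$, and we answer uniformly.

For the remaining queries to $P$, split the $\mathrm{Poi}(r_xu_x)$ copies of $x$ at random among the indices $j$ with $x\in S_j$, with probabilities proportional to $1/g(S_j)$. Give each such index another $\mathrm{Poi}(Lg(x)/g(S_j))$ copies of $x$.

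Index $j$ now holds $\mathrm{Poi}\big(L(g(x)+f(x)u_x)/g(S_j)\big)$ copies of each $x\in S_j$, and all these counts are independent. The index is empty with probability at most $e^{-L}$. Otherwise a uniformly chosen copy has law $P(\cdot\mid S_j)$. Do the same for $Q$. The total failure probability is at most $2qe^{-L}=0.01$. ∎

**Proof of Lemma 4.6.** Let the tester query the random sets $S_1,\dots,S_q$, where $q\ge1$. We may assume that $V\le10^{-8}$ and $q\le N$. Otherwise the claim is immediate from (1).

Consider the strategy that plays $X$ with probability $1/2$, and otherwise plays $S_j$ for a uniform $j$. Some admissible pair $(f,g)$ holds its payoff to at most $2V$. For this pair and the vector $r$ of Lemma 4.7, the triangle inequality gives
$$\|f\|_3\le4V,\qquad\mathbb E\|r\|_3\le4LqV.\tag{5}$$

*The instances.* Let $J=\lceil\log_2N\rceil+10$ and $\beta=1/(100(J+1))$. Choose the pairs $(u_x,v_x)$ independently. For each $0\le j\le J$, with probability $\beta2^{-j}$ the point $x$ is *heavy of type $j$* and receives $(2^j,2^j)$. Otherwise it is *light*. A light point receives $(1,1)$ in a YES instance. In a NO instance it receives $(2,0)$ or $(0,2)$, with equal probability. Let $P\propto g+fu$ and $Q\propto g+fv$.

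YES instances have $P=Q$. In a NO instance, let $F_+$ and $F_-$ be the $f$-masses of the two kinds of light points, and let $H=\sum_{x\text{ heavy}}f(x)u_x$. Then $\mathbb EH=0.01$. Each of $F_\pm$ has mean at least $0.499$ and variance at most $\|f\|_2^2\le\|f\|_\infty\le4V$. So, with probability at least $0.98$, we have $H\le1$ and $F_\pm\ge0.49$. In that case
$$\sum_x\min(P(x),Q(x))\le\frac{1+H}{1+H+2\min(F_+,F_-)}\le\frac2{2.98}<\frac34.$$
The tester therefore distinguishes YES from NO with advantage at least $0.3$.

*The information in one point.* Fix the tester's coins. Let $\pi$ and $\pi'$ be the laws of the pair of Poisson counts at $x$ under YES and NO, and let $h_x=\sum_z(\sqrt{\pi(z)}-\sqrt{\pi'(z)})^2$.

Suppose that $r_x\le1$. Heavy types contribute equally to the two laws. A light point has total count $\mathrm{Poi}(2r_x)$ in both cases. It follows that:

- the laws agree on outcomes with total at most $1$;
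- on $(2,0)$, $(1,1)$ and $(0,2)$ they differ by at most $r_x^2/2$, $r_x^2$ and $r_x^2/2$;
- outcomes with total at least $3$ contribute at most $2(2r_x)^3/6\le3r_x^3$ to $\|\pi-\pi'\|_1$.

In particular $h_x\le5r_x^2$.

If $2^{-J}<r_x\le1$, choose $j\le J$ with $2^jr_x\in(1/2,1]$. Type $j$ has probability at least $\beta r_x$. It produces each outcome of total $2$ with probability at least $e^{-2}/8$. Using $(\sqrt\pi-\sqrt{\pi'})^2\le(\pi-\pi')^2/\pi$ on these three outcomes gives
$$h_x\le24e^2r_x^3/\beta+3r_x^3=O(Jr_x^3).$$
The bound $h_x=O(Jr_x^3)$ also holds for $r_x>1$, since $h_x\le2$.

*Summing over points.* By subadditivity of squared Hellinger distance, the squared total variation distance between the two count vectors is at most
$$\sum_xh_x\le O(J\|r\|_3^3)+5N4^{-J}\le O(J\|r\|_3^3)+10^{-5}.$$
By (5), $\|r\|_3\le40LqV$ with probability at least $0.9$ over the coins. Lemma 4.7 now gives
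$$0.3\le0.1+0.02+\sqrt{O(J(LqV)^3)+10^{-5}}.$$
Since $L,J=O(\log N)$, the lemma follows. ∎

## 5 Other Families of Conditioning Sets

Identify subsets of $\{0,1\}^n$ with Boolean functions. A family is *closed under restrictions* if substituting a constant for a variable of any member gives another member. Examples include CNFs of a given width, circuits of a given size and depth, halfspaces, and solution sets of linear systems.

Define the *hashing number* $K(\mathcal F)$ as the least $K\ge1$ with the following property. For every integer $1\le M\le N$, some random $S\in\mathcal F$ satisfies
$$\Pr[x\in S]\le K/M\ \text{ for all }x,\qquad\Pr[S\cap A\ne\emptyset]\ge1/K\ \text{ for all }A\text{ of size }M.\tag{6}$$
A random set of density $1/M$ satisfies (6) with $K=2$.

**Theorem 5.1.** Let $\mathcal F$ be a conditioning family on $\{0,1\}^n$ that is closed under restrictions. Let $\varepsilon\le1/4$, and let $q$ be the least number of queries of a non-adaptive $\varepsilon$-tester. With $V=V(\mathcal F)$ and $K=K(\mathcal F)$,
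$$\Omega(V^{-1}n^{-4/3})\le q\le V^{-4/3}\,\mathrm{poly}(n/\varepsilon),\qquad\Omega(K^{2/3}n^{-4/3})\le q\le K^4\,\mathrm{poly}(n/\varepsilon).$$

The upper bounds concern queries only. We do not claim that the optimal strategies are efficiently computable.

**Proof.** For $S\in\mathcal F$, the set $\{y:y0^{n-i}\in S\}$ belongs to $\mathcal F_i$. Considering pairs $(f,g)$ supported on $\{0,1\}^i\times\{0^{n-i}\}$ shows that
$$W(\mathcal F_i)\ge W(\mathcal F).\tag{7}$$
The bounds in terms of $V$ now follow from (1) and Lemmas 4.3 and 4.6. It remains to prove
$$\frac1{4K^3(n+1)^2}\le V\le4K^{-2/3}.\tag{8}$$

For the left inequality, choose $M$ uniformly from $\{1,2,4,\dots,2^n\}$ and draw $S$ as in (6). Given $f$, let $f_{(M)}$ be its $M$th largest value. Since $\sum_MMf_{(M)}\ge1$, some choice of $M$ has $f_{(M)}\ge1/((n+1)M)$. For this $M$ we have $\mathbb E\,g(S)\le K/M$. By Markov's inequality, with probability at least $1/(2K)$ the set $S$ contains one of the $M$ heaviest points of $f$ and has $g(S)\le2K^2/M$. The payoff is then at least $1/(2K^2(n+1))$, which proves the inequality.

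For the right inequality, let $\mu$ be optimal for $V$, and put $K_0=(4/V)^{3/2}$. Fix $M$ and a distribution $g_0$. For a set $A$ of size $M$, take $f$ uniform on $A$ and $g=(f+g_0)/2$. The payoff of $S$ is
$$\frac{2|S\cap A|^{1/3}}{|S\cap A|+Mg_0(S)}.$$
It vanishes if $S$ misses $A$, it is always at most $2$, and it is at most $V/2$ if $g_0(S)>K_0/M$. So, with probability at least $V/4\ge1/K_0$, the set $S$ meets $A$ and has $g_0(S)\le K_0/M$.

Condition $\mu$ on the event $g_0(S)\le K_0/M$, which does not depend on $A$. The result lies in the compact convex set of strategies that meet every $M$-set with probability at least $1/K_0$. It also has $\mathbb E\,g_0(S)\le K_0/M$. By the minimax theorem, one strategy in that set has this property for all $g_0$ at once. That strategy satisfies (6), so $K\le K_0$. ∎

**Corollary 5.2.** Fix $\varepsilon\le1/4$. Up to $\mathrm{poly}(n)$ factors, the non-adaptive complexity of equivalence testing on $\{0,1\}^n$ is:

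1. $2^{2n/5}$ for conditioning on prefixes, and also for conditioning on lexicographic intervals;
2. between $2^{\Omega(n/w)}$ and $2^{O(n\log w/w)}$ for CNFs of width $w$ with no auxiliary variables, where $2\le w\le n$;
3. between $2^{\Omega(n/\log^{d-1}n)}$ and $2^{O(n\log\log n/\log^{d-1}n)}$ for $\mathsf{AC}^0$ circuits of depth $d$ and size $n^c$, where $c,d\ge2$ are fixed.

Each of these families contains all prefixes. So $\tilde O(n)$ queries suffice with one round of adaptivity [AFL24].

**Proof.** For part 1, let $A$ consist of the strings with a given uniformly random prefix of length $\ell=\lceil2n/5\rceil$. An interval contains $A$ or misses it, unless one of its endpoints lies in $A$. So (2) gives $V\le2^{-2(n-\ell)/3}+2\cdot2^{-\ell}=O(2^{-2n/5})$, and Lemma 4.6 applies.

Conversely, for prefix queries $\mathcal F_i$ contains all singletons of $\{0,1\}^i$. Lemma 4.5 and (3) with $k=2^i$ give $W(\mathcal F_i)\ge\frac12 2^{-2i/5}$, and this also holds for $i=0$. Lemma 4.3 completes part 1.

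For the other lower bounds, let $A$ be a random subcube whose coordinates are independently free with probability $\theta$, and are otherwise fixed to uniform bits. We use the following known fact. For all $\theta$ and $t$, the restriction of $S$ to $A$ has decision-tree depth at least $t$ with probability at most $(\beta\theta)^t$. Here $\beta=O(w)$ for width-$w$ CNFs [Hås86], and $\beta=O(\log^{d-1}n)$ for polynomial-size formulas of fixed depth $d$ [HMS23]. The circuits of part 3 unfold into such formulas.

Take $\beta\ge1$ and $\theta=1/(2\beta)$. Except with probability $e^{-\theta n/8}+2^{-\theta n/4}$, the dimension of $A$ is at least $\theta n/2$ and the depth is less than $\theta n/4$. Then $S\cap A$ is empty or has at least $2^{\theta n/4}$ points. By (2), $V\le3\cdot2^{-\theta n/6}$, and Lemma 4.6 applies.

For the upper bounds, consider solution sets of linear systems over $\mathbb F_2^w$. Membership in a random system of $\lceil\log_2M\rceil$ affine equations is pairwise independent, as in [VV86]. The expected intersection with an $M$-set is some $z\in(1/2,1]$, so the intersection is nonempty with probability at least $z-z^2/2\ge3/8$. Thus $K\le3$, and (8) and (1) give $W\ge w^{-O(1)}$.

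Split the $n$ variables into $\lceil n/w\rceil$ blocks of size at most $w$. By Lemma 4.4, products of such solution sets have $W\ge w^{-O(n/w)}$. These products are width-$w$ CNFs, so (7) and Lemma 4.3 give part 2.

The products are also conjunctions of at most $n$ parity constraints on at most $w$ variables each. Each constraint has a depth-$d$ circuit of size $2^{O(w^{1/(d-1)})}$ with an AND gate on top. Taking $w$ to be a small constant multiple of $\log^{d-1}n$ gives part 3. ∎

## 6 Estimating the Distance

**Theorem 6.1.** Consider non-adaptive subcube queries on $\{0,1\}^n$, where $n\ge2$.

1. For every $\varepsilon\in(0,1]$, one can estimate $d_{TV}(P,Q)$ within $\pm\varepsilon$, with probability at least $2/3$, using $(4/3)^n\,\mathrm{poly}(n/\varepsilon)$ queries.
2. There is an absolute constant $\varepsilon_0>0$ for which this task requires $\Omega((4/3)^n/n^3)$ queries.

### 6.1 High-Level Overview

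Let $m(x)=\min(P(x),Q(x))$. We estimate $m(X)=1-d_{TV}(P,Q)$. If a point $x$ is heavy enough inside a queried subcube, we can evaluate $m(x)$ by the chain rule. But the points found in this way form a biased sample, and the bias depends on the unknown distributions.

To remove the bias, we design a distribution $\kappa(\cdot\mid x)$ on the subcubes containing $x$. The value $\kappa(C\mid x)$ can be estimated from queries made along $C$, and we use it as an importance weight.

### 6.2 The Importance Weights

Let $G=P+Q$. For a subcube $C$, let $C_i$ keep only its restrictions on the first $i$ coordinates. Let $[x]_i$ be the set of strings that share the first $i$ bits of $x$, and let $H_{i,b}=\{z:z_{i+1}=b\}$. Let $\mu$ be the distribution on subcubes that leaves each coordinate free independently with probability $1/2$, and otherwise fixes it to a uniform bit.

For $x\in C$ with $G(x)>0$, define
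$$t_i=\frac{G(C_i)}{G([x]_i)}\ge1,\qquad T(x,C)=\sum_{i=0}^nt_i,\qquad\Psi_i=G([x]_i)\sum_{j\le i}t_j+(n-i)\,G(C_i).$$
For $i<n$ and $b\in\{0,1\}$, define
$$\psi_{i,b}=G([x]_i\cap H_{i,b})\sum_{j\le i}t_j+(n-i)\,G(C_i\cap H_{i,b}),\qquad\alpha_{i,b}=\min\Big(1-\frac1n,\ \frac{\Psi_i}{3\psi_{i,b}}\Big).$$
If $\psi_{i,b}=0$, we take $\alpha_{i,b}=1-1/n$. These quantities depend only on $[x]_i$ and $C_i$, and $\psi_{i,0}+\psi_{i,1}=\Psi_i$.

Given $x$, generate a subcube containing it one coordinate at a time. Fix coordinate $i+1$ to $x_{i+1}$ with probability $\alpha_{i,x_{i+1}}$, and otherwise leave it free. Let $\kappa(C\mid x)$ be the probability of producing $C$. Put
$$\varphi(x,C)=m(x)\,T(x,C)\,\frac{\kappa(C\mid x)}{\mu(C)}.$$
All sums over $x$ below are restricted to $m(x)>0$.

**Lemma 6.2.** For every subcube $C$, we have $\sum_{x\in C}\varphi(x,C)\le M:=2e^3(n+1)(4/3)^n$.

**Proof.** Let $p_b=\psi_{i,b}/\Psi_i$. We claim that $\sum_b\max(0,1-1/(3p_b))\le2/3$. This is clear if at most one term is positive, and otherwise it follows from $1/p_0+1/p_1\ge4$. Hence the numbers
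$$\rho_i(b)=\frac{1-\alpha_{i,b}}{2/3+2/n}$$
satisfy $\rho_i(0)+\rho_i(1)\le1$.

Since $G([x]_{i+1})\,t_{i+1}=G(C_{i+1})$, we have
$$\Psi_{i+1}=G([x]_{i+1})\sum_{j\le i}t_j+(n-i)\,G(C_{i+1}).$$
Now follow the product of $\Psi_i$ with the first $i$ factors of $\kappa/\mu$, and let $b=x_{i+1}$.

- If coordinate $i+1$ is fixed, then $\Psi_{i+1}=\psi_{i,b}$. The product is multiplied by $4\alpha_{i,b}p_b\le4/3$.
- If it is free, then $\Psi_{i+1}\le\Psi_i$. The product is multiplied by at most $2(1-\alpha_{i,b})=\frac43(1+\frac3n)\rho_i(b)$.

Also $\Psi_0=2(n+1)$ and $\Psi_n=G(x)T(x,C)$. Therefore
$$\varphi(x,C)\le M\prod_{i:\ i+1\text{ free in }C}\rho_i(x_{i+1}).$$
For fixed $C$, the function $\rho_i$ depends only on $x_1,\dots,x_i$. Summing over the free coordinates from last to first proves the lemma. ∎

### 6.3 Algorithm Description

Set $\xi=\varepsilon/6$, $\gamma=\xi/(4n)$ and $R=\lceil200M/\xi^2\rceil$. Set $\eta=c_0\xi/n^3$ and $h=c_1\eta^{-2}(n+\log R)$, where $c_0$ is a small constant and $c_1$ is a large one.

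1. Draw $C^1,\dots,C^R\sim\mu$ independently.
2. For every $j\le R$, $i<n$ and $D\in\{P,Q\}$, take a batch of $\lceil2hR/(\gamma j)\rceil$ samples from $D$ conditioned on $C^j_i$.
3. Call $x\in C^j$ *visible at $j$* if, for every $i<n$ and both choices of $D$, at least $h$ samples of batch $(j,i,D)$ lie in $[x]_{i+1}$. For each such $x$, compute estimates $\hat T$ and $\hat\varphi$ from empirical frequencies, as described below.
4. Output $1-\hat E$, where
$$\hat E=\frac1R\sum_{j=1}^R\ \sum_{x\text{ visible at }j}\hat\varphi(x,C^j)\,\mathbf 1\big[\,j\,\hat T(x,C^j)\le R\,\big].$$

**Query complexity.** The queries are non-adaptive. Their number is $O(nhR\log R/\gamma)=(4/3)^n\,\mathrm{poly}(n/\varepsilon)$.

### 6.4 Technical Analysis

**Proof of Theorem 6.1, part 1.** *Accuracy of the weights.* A binomial count with mean $y$ is within $\eta\max(y,h)$ of $y$, except with probability $2e^{-\eta^2h/3}$. Take a union bound over the $2nR$ batches and the $3^n$ subcubes. With probability at least $0.99$, two things hold. Every subcube count that is at least $h$ is within a factor $1\pm O(\eta)$ of its mean. Every subcube count with mean at least $2h$ is at least $h$. Assume this event.

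Let $x$ be visible at $j$, and write $C=C^j$. By induction on $i$, both $D([x]_i)$ and $D(C_i)$ are positive for each $D$. In particular $m(x)>0$. We have
$$[x]_{i+1}\subseteq C_i\cap H_{i,x_{i+1}}\subseteq C_{i+1}\subseteq C_i.$$
So batch $(j,i,D)$ estimates the masses of the first three sets, relative to $D(C_i)$, within a factor $1\pm O(\eta)$. Multiplying along the chain estimates their absolute masses within a factor $1\pm O(n\eta)$.

Substituting these estimates into the definitions gives $m(x)$, $T$ and each $\alpha_{i,x_{i+1}}$ within a factor $1\pm O(n\eta)$. Since $1-\alpha_{i,b}\ge1/n$, we obtain $\kappa(C\mid x)$ within a factor $1\pm O(n^3\eta)$. For small $c_0$, the resulting estimates satisfy $\hat T=(1\pm\xi)T$ and $\hat\varphi=(1\pm\xi)\varphi$.

*An ideal estimator.* For a fixed set $\Gamma$ and $0<c\le2$, let
$$E(\Gamma,c)=\frac1R\sum_{j=1}^R\sum_{x\in\Gamma\cap C^j}\varphi(x,C^j)\,\mathbf 1\big[\,j\,T(x,C^j)\le cR\,\big].$$
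Since $T\ge2$, its mean is
$$\sum_{x\in\Gamma}m(x)\sum_{C\ni x}\kappa(C\mid x)\,\frac{T}{R}\Big\lfloor\frac{cR}{T}\Big\rfloor.$$
Averaging Lemma 6.2 over $C\sim\mu$ gives $\sum_{x,C}m(x)\kappa(C\mid x)T\le M$. So the mean lies in $[c\,m(\Gamma)-M/R,\ c\,m(\Gamma)]$. The $R$ summands are independent and lie in $[0,M/R]$, so the variance is at most $2M/R\le\xi^2/100$. By Chebyshev's inequality, with probability at least $0.99$,
$$|E(\Gamma,c)-c\,m(\Gamma)|\le2\xi.\tag{9}$$

*Comparing the two estimators.* Let $\Gamma_0$ be the set of $x$ such that $D([x]_{i+1})\ge\gamma G([x]_i)$ for all $i<n$ and both $D$. For each $i$, the points that violate this condition have $m$-mass at most $2\gamma G(X)=4\gamma$. Hence $m(\Gamma_0)\ge m(X)-\xi$.

Suppose that $x\in\Gamma_0\cap C^j$ and $jT\le(1-\xi)R$. Each count in the definition of visibility has mean at least $\frac{2hR}{\gamma j}\cdot\frac\gamma{t_i}\ge2h$. So $x$ is visible at $j$, and $j\hat T\le R$. Conversely, every term counted in $\hat E$ has $jT\le(1+2\xi)R$. Therefore
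$$(1-\xi)\,E(\Gamma_0,1-\xi)\le\hat E\le(1+\xi)\,E(X,1+2\xi).$$
Applying (9) twice gives $|\hat E-m(X)|\le6\xi=\varepsilon$. The total failure probability is at most $0.03$. ∎

The lower bound uses the following lemma, which is proved in Appendix A.

**Lemma 6.3.** For every integer $\ell\ge2$, there are random variables $U,U'$ on $\{0,1,\dots,\ell^2\}$ whose first $\ell$ moments agree, whose common mean $\bar u$ is $O(1)$, and which satisfy $|\Pr[U=0]-\Pr[U'=0]|=\Omega(1)$.

**Proof of Theorem 6.1, part 2.** Take $\ell=2n$. Draw a subcube $A\sim\mu$, and let $f=g$ be uniform on $A$. Independently for each $x\in A$, let $(u_x,v_x)$ be $(U,1)$ or $(1,U)$ with equal probability, using a fresh copy of $U$. Let $P\propto g+fu$ and $Q\propto g+fv$. Define a second random instance in the same way from $U'$.

With probability $1-o(1)$, we have $|A|\ge2^{n/4}$. All weights are $O(n^2)$, and $\min(1+U,2)=2-\mathbf 1[U=0]$. By Chebyshev's inequality, with probability $1-o(1)$,
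$$1-d_{TV}(P,Q)=\frac{2(2-\Pr[U=0])}{3+\bar u}+o(1).$$
The same formula holds for $U'$. The two distances differ by $\Omega(1)$. For a small constant $\varepsilon_0$, an estimator therefore distinguishes the two instances with advantage $1/3-o(1)$.

For any fixed subcube $C$, each coordinate contributes a factor $3/4$ to $\mathbb E_A|C\cap A|^{-1}$. So the vector $r$ of Lemma 4.7 has $\mathbb E\|r\|_\infty\le Lq(3/4)^n$. Suppose that this is at most $1/(40\ell^2)$. Then $\|r\|_\infty\le1/(4\ell^2)$ with probability at least $0.9$ over $A$ and the coins. Fix such an outcome.

Expand $\Pr[\mathrm{Poi}(z)=i]=\sum_{j\ge i}(-1)^{j-i}\binom ji z^j/j!$. Because the moments match,
$$d_{TV}\big(\mathrm{Poi}(r_xU),\mathrm{Poi}(r_xU')\big)\le\sum_{j>\ell}\frac{(2r_x\ell^2)^j}{j!}\le2^{-\ell}.$$
Summing over $x\in A$ and applying Lemma 4.7 bounds the advantage by $0.1+0.02+2^{-n}$. This is a contradiction for large $n$. Hence $q\ln(200q)=\Omega((4/3)^n/n^2)$, which gives $q=\Omega((4/3)^n/n^3)$. ∎

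## 7 Conclusion

Under subcube conditioning, one round of adaptivity separates polynomial from exponential query complexity for equivalence testing. On the Boolean cube, the exponential has base $1.2700\ldots$ for testing and $4/3$ for distance estimation. For families closed under restrictions, efficient non-adaptive testing is possible exactly when the hashing number is polynomial.

Three gaps remain. We have not optimized the polynomial factors or the dependence on $\varepsilon$. For general families, the bounds in terms of $V$ differ by a power of $4/3$. For CNFs of width $w$, the two exponents differ by a factor of $\log w$.

## Appendix A: Missing Proofs

**Proof of Lemma 4.2.** Put $D=1600(k/\eta)^2$, $t=D/\tau$ and $\Lambda=\ln(200N)$. *Sampling at rate $s$* means taking $\mathrm{Poi}(s)$ samples from each distribution. It gives independent counts $X_z\sim\mathrm{Poi}(sp(z))$ and $X'_z\sim\mathrm{Poi}(sp'(z))$. The procedure rejects if either of the following tests rejects.

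- **Light test.** Sample at rate $t$. Let $Z_z=1$ if $(X_z,X'_z)$ is $(2,0)$ or $(0,2)$, let $Z_z=-1$ if it is $(1,1)$, and let $Z_z=0$ otherwise. Reject if $Z=\sum_zZ_z>10\sqrt t$.
- **Heavy test.** Sample at rate $D\Lambda t$. Reject if some $z$ has $(X_z-X'_z)^2>2\Lambda(X_z+X'_z)$.

The sample sizes are drawn in advance. If their sum exceeds $100$ times its mean, the procedure accepts without sampling. This gives the stated worst-case bound and adds at most $0.01$ to the error.

In the light test, $Z_z^2\le(X_z+X'_z)/2$. Hence
$$\operatorname{Var}Z\le t,\qquad\mathbb EZ=\frac{t^2}2\sum_ze^{-t(p(z)+p'(z))}(p(z)-p'(z))^2.$$

Suppose that $p=p'$. The light test rejects with probability at most $0.01$, by Chebyshev's inequality. Given $X_z+X'_z$, the difference $X_z-X'_z$ is a sum of independent uniform signs. By Hoeffding's inequality, the heavy test rejects with probability at most $2Ne^{-\Lambda}=0.01$.

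Now suppose that $B$ is as in the statement, and let $\bar p(y)=\max(p(y),p'(y))$. Take $y\in B$, with say $p(y)\ge p'(y)$. Then
$$2\eta\,\bar p(y)\le\sum_b|p(y,b)-p(y)p'(b\mid y)|\le\sum_b|p(y,b)-p'(y,b)|+|p(y)-p'(y)|\le2\sum_b|p(y,b)-p'(y,b)|.$$
So some $z_y=(y,b)$ has $|p(z_y)-p'(z_y)|\ge\eta\,\bar p(y)/k$. There are two cases.

If $\bar p(y)\le1/t$ for every $y\in B$, then
$$\mathbb EZ\ge\frac{\eta^2}{2e^2k^2}\,t^2\tau^{3/2}=\frac{\eta^2D^{3/2}}{2e^2k^2}\sqrt t\ge20\sqrt t.$$
The light test then rejects with probability at least $0.99$.

Otherwise some $y\in B$ has $u:=D\Lambda t\,\bar p(y)\ge D\Lambda$. Consider $z=z_y$ in the heavy test. We have
$$\mathbb E[X_z+X'_z]=\operatorname{Var}(X_z-X'_z)\le2u,\qquad|\mathbb E[X_z-X'_z]|\ge\eta u/k\ge40\sqrt{\Lambda u}.$$
By the inequalities of Markov and Chebyshev, with probability at least $0.98$ we have both $X_z+X'_z\le200u$ and $|X_z-X'_z|\ge40\sqrt{\Lambda u}-\sqrt{200u}>20\sqrt{\Lambda u}$. The heavy test then rejects. ∎

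**Proof of Lemma 6.3.** We adapt the choice of nodes in Špalek's dual polynomial for OR [Špa08]. Let $\mathcal Z=\{0,1,4,\dots,\ell^2\}\cup\{2,3\}$. For $z\in\mathcal Z$, let
$$c_z=\frac{(\ell!)^2}{\prod_{z'\in\mathcal Z\setminus\{z\}}(z-z')}.$$
By Lagrange interpolation, $\sum_zc_zz^j=0$ for $0\le j\le\ell+1$.

We have $|c_0|=1/6$. For $z\in\{2,3\}$, we have $|c_z|=\frac1z\prod_{i=1}^\ell\frac{i^2}{|i^2-z|}=O(1)$. For $1\le j\le\ell$,
$$|c_{j^2}|=\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!\,|(j^2-2)(j^2-3)|}\le\frac2{|(j^2-2)(j^2-3)|}.$$
Thus $\sum_z|c_z|(1+z)=O(1)$.

The positive and negative parts of $c$ have the same total mass, which is at least $1/6$ and is $O(1)$. Normalize them to obtain the laws of $U$ and $U'$. Their first $\ell$ moments agree, and their mean is $O(1)$. Exactly one of them puts mass on $0$, and that mass is $\Omega(1)$. ∎
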